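# The Infeasible Path Closure of the Asymmetric Traveling Salesman Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

The asymmetric traveling salesman problem with time windows (ATSP-TW) can be modeled with arc variables alone by forbidding infeasible paths. The basic constraints are weak, and their strengthenings have been found and separated one class at a time. In this paper, we study the *infeasible path closure* of a relaxation $R$. It is defined by all inequalities that follow from $R$ and from the fact that some arc of an infeasible path is unused. We assume that $R$ can be separated in polynomial time, and we use the infeasible paths recognized by a polynomial-time test, which may be a black box. We show that a valid linear program whose bound is at least that of the closure can then be computed in polynomial time. The same holds for any fixed number of rounds of the closure, and for inequalities that exploit polynomially many infeasible paths at once, provided that a fixed number of nodes meets all these paths. In contrast, exact separation over the closure of the subtour relaxation is strongly $\mathcal{NP}$-hard, even with unit delays and one time window. We also prove a lower bound for black-box tests, and we extend the method to makespan objectives, general 0/1 programs, and the choice of time buckets.

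**Keywords:** asymmetric traveling salesman problem; time windows; infeasible path constraints; disjunctive cuts; separation

## 1. INTRODUCTION

An instance of the *asymmetric traveling salesman problem with time windows* (*ATSP-TW*) is given on a complete digraph $G=(V,A)$ with $n$ nodes and $m$ arcs. Every arc $(i,j)$ has an integer *cost* $c_{ij}$ and an integer *delay* $\vartheta_{ij}\ge 0$, the least time between the start of job $i$ and the start of an immediately following job $j$. Every node $v$ has a *time window* $[r_v,d_v]$ with nonnegative integer ends, where $d_v=+\infty$ is allowed. A window other than $[0,+\infty)$ is *active*. A Hamiltonian path is *feasible* if each job can be started within its window, waiting being permitted, and a feasible path of least cost is sought. Even deciding whether one exists is strongly $\mathcal{NP}$-complete [16].

Ascheuer, Fischetti, and Grötschel [2] expressed the time windows by the constraints $x(P)\le |P|-1$, one for each infeasible path $P$. Since this model needs only a test for infeasibility, it suits many other restrictions on routes as well. Its constraints, however, have to be strengthened. Tournament constraints and several other liftings were introduced in [2], and further liftings are due to Mak [15] and Kallehauge et al. [14]. Tournament constraints can be separated in polynomial time, while the other path classes of [2] were separated heuristically [3]. In a recent application, van Rossum et al. [18] search for a violated basic constraint and lift it afterward.

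This leaves a general question: how much of what can be deduced from infeasible paths can be used efficiently? We consider all inequalities that can be proved from a given relaxation by distinguishing cases according to the unused arc of the path. No restriction is placed on their coefficients or support. More generally, one inequality may use up to $K$ infeasible paths, or jointly infeasible sets of paths, provided that $q$ nodes meet all the paths involved. The derivation may be repeated for $t$ rounds.

Our main result assumes that separation for the relaxation and the infeasibility test both take polynomial time. For fixed $q$ and $t$, we compute a valid linear program in the arc variables whose bound is at least as good as that of *all* these inequalities together. The running time is polynomial in $K$ and in the binary size of the instance, and there is no approximation error. The underlying separation algorithm either certifies that a point satisfies all the inequalities or returns a valid cut, which need not be one of them. We show that this freedom is necessary unless $\mathcal P=\mathcal{NP}$. For one round, the exponent of the running time is $O(q)$, which is best possible for deterministic algorithms with a black-box test.

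Our cuts are disjunctive cuts in the sense of Balas [4]. The closest earlier results appear to be the following. Angulo et al. [1] remove an explicit list of vertices from a 0/1 polytope by a disjunction over a prefix tree, a device that we adapt to paths. Fiorini et al. [11] strengthen an arbitrary relaxation by nested intersections and convex hulls, given a Boolean formula for the feasible set. We have neither a list nor a formula, and the difficulty is to find the relevant disjunctions. Growing a disjunction around the current point goes back at least to Chen et al. [8], who prove finite convergence; see also Balas and Kazachkov [5]. Our bound on the number of steps uses a counting argument of the kind used by Clarkson [9], and we apply the ellipsoid method in the manner of Carr et al. [7].

Section 2 defines the closures and relates them to known inequalities. The main result is proved in Section 3, and the two negative results in Section 4. Section 5 contains the extensions, and Section 6 states what remains open.

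## 2. NOTATION AND MODELING

We write $\delta^+(v)$ and $\delta^-(v)$ for the sets of arcs leaving and entering $v$, and $A(X)$ for the set of arcs with both ends in $X\subseteq V$. For $C\subseteq A$, let $x(C):=\sum_{a\in C}x_a$, and let $\chi^C$ be the characteristic vector of $C$. The *support* of $x\ge0$ is $\{a\mid x_a>0\}$.

Paths are simple and are identified with their arc sets. The earliest starting time at the end of a path is given by $\vartheta(v_1):=r_{v_1}$ and

$$\vartheta(v_1,\dots,v_k):=\max\{r_{v_k},\ \vartheta(v_1,\dots,v_{k-1})+\vartheta_{v_{k-1}v_k}\}.$$

Let $P_{TW}$ be the convex hull of the characteristic vectors of the feasible Hamiltonian paths. Its points satisfy

$$x\ge 0,\qquad x(\delta^+(v))\le 1,\qquad x(\delta^-(v))\le 1\qquad \forall\, v\in V, \tag{2.1}$$

$$x(A)=n-1,\qquad x(A(X))\le |X|-1\qquad \forall\, \emptyset\ne X\subset V. \tag{2.2}$$

These constraints define the *subtour relaxation* $R_S$. By a *relaxation* we mean any rational polytope $R\supseteq P_{TW}$ whose points satisfy (2.1). It is *tractable* if it can be described by inequalities of polynomial encoding length and separated in polynomial time. For example, $R_S$ is tractable, and so is its intersection with the projection of any valid linear formulation that can be written down in polynomial time.

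A *linear forest* is a union of node-disjoint paths. A *test* accepts or rejects linear forests, subject to two conditions:

- It accepts every subset of a feasible Hamiltonian path.
- It accepts every subset of a set that it accepts.

A rejected linear forest is called a *conflict*. Any criterion for the infeasibility of paths gives a test, by applying it to the $O(n^2)$ paths contained in the forest. The *deadline test* is obtained in this way from the criterion $\vartheta(v_1,\dots,v_k)>d_{v_k}$.

For a relaxation $R$ and a family $\mathcal C$ of conflicts, define

$$D(R,\mathcal C):=\operatorname{conv}\{x\in R\mid \text{the support of $x$ contains no member of }\mathcal C\}. \tag{2.3}$$

An inequality is valid for $D(R,\mathcal C)$ if and only if it follows from $R$ whenever one variable of each conflict is set to zero. Since $D(R,\mathcal C)$ is the convex hull of some faces of $R$, its vertices are vertices of $R$.

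The family $\mathcal C$ is *anchored* at $W\subseteq V$ if every maximal path of every member contains a node of $W$. Given positive integers $q\le n$ and $K$, let $R^0:=R$ and

$$R^j:=\bigcap_{\mathcal C}D(R^{j-1},\mathcal C)\qquad (j\ge1), \tag{2.4}$$

where $\mathcal C$ ranges over all families of at most $K$ conflicts that are anchored at some set of $q$ nodes. This set may vary with $\mathcal C$. Each $R^j$ is a relaxation. For $q=K=1$, we call $R^1$ the *infeasible path closure* of $R$.

**Lemma (2.5).** *Let $R\subseteq R_S$ be a relaxation, and let the path $P=(v_1,\dots,v_k)$ be a conflict.*

*(a) For every linear order $\preceq$ on $\{1,\dots,k-1\}$, the inequality*

$$\sum_{i\preceq j}x_{v_iv_{j+1}}\le k-2,$$

*with loops omitted, is valid for $D(R,\{P\})$.*

*(b) For $h<k$, let $E_h\subseteq\delta^+(v_h)\setminus P$ consist of arcs that either return to $\{v_1,\dots,v_{h-1}\}$ or extend $(v_1,\dots,v_h)$ to a conflict. Let $\mathcal C$ consist of $P$ and these extensions. Then $x(P)+\sum_h x(E_h)\le k-2$ is valid for $D(R,\mathcal C)$.*

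**Proof.** Let $x$ belong to the set whose convex hull is taken in (2.3), and let $h$ be the first index with $x_{v_hv_{h+1}}=0$.

(a) Every term other than $x_{v_hv_{h+1}}$ has $i\prec h$ or $j\succ h$. Hence the sum is at most $\sum_{i\prec h}x(\delta^+(v_i))+\sum_{j\succ h}x(\delta^-(v_{j+1}))\le k-2$.

(b) The path $(v_1,\dots,v_h)$ lies in the support of $x$, so the extending arcs in $E_1,\dots,E_h$ have value zero. The left-hand side is therefore at most $x(A(\{v_1,\dots,v_h\}))+\sum_{i=h+1}^{k-1}x(\delta^+(v_i))\le k-2$. ∎

The natural order in (a) gives the tournament constraint. The four liftings in [2, Theorem 4.10] are also valid for $D(R_S,\{P\})$, because the proof given there uses only a zero variable on $P$ and the degree and subtour constraints. Part (b) is the forward lifting of [14, 15, 18], which is thus covered by $q=1$ and $K=n^2$. A concatenation inequality [2, Theorem 4.9] on $q$ paths is covered whenever the test rejects their union: apply (a) to a path with an unused arc and the degree constraints to the others.

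The closure can be much stronger than the single-path classes of [2]. For $k\ge2$, take $V=\{0,\dots,2k+1\}$ and

$$P=(0,1,\dots,2k+1),\qquad H=(0,k+1,1,k+2,2,\dots,2k,k,2k+1).$$

Let the delays be 1 on $H$ and 2 elsewhere, and let the only active window be $[0,4k+1]$ at node $2k+1$. Then $P$ is a conflict of the deadline test, $H$ is feasible, and every proper subpath of $P$ extends to a feasible solution. Let the costs be 0 on $P$, 1 on $H$, and sufficiently large elsewhere.

If $x\in R_S$ has its support in $P\cup H$, the degree constraints give $x_{i,i+1}=x_{j,j+1}$ for $j\equiv i+k \pmod{2k+1}$. Hence $\chi^P$ and $\chi^H$ are the only such vertices, and the closure gives the optimal value $2k+1$. On the other hand, the tournament constraint of $P$ and its four liftings each have left-hand side at most $k+1$ at $\chi^H$. Thus $(1-1/k)\chi^P+(1/k)\chi^H$ satisfies all inequalities of these five classes, and their bound is smaller by a factor of at least $k=(n-2)/2$.

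## 3. SEPARATION AND OPTIMIZATION

A fractional vertex of $R$ lies outside $D(R,\{P\})$ for every conflict $P$ in its support, and the support may contain exponentially many paths. We therefore do not search for a violated conflict. We build disjunctions that contain $P_{TW}$, and we refine only the few terms needed to represent the given point.

We use the following facts from Grötschel, Lovász, and Schrijver [12, Chapter 6]. They concern a polytope $Q\subseteq\mathbb R^m$ described by inequalities of encoding length at most a known bound $\varphi$.

- **(F1)** The vertices of $Q$ have encoding length $O(m^2\varphi)$. Conversely, a polytope with vertices of length at most $\nu$ can be described by inequalities of length $O(m^2\nu)$.
- **(F2)** Separation and optimization over $Q$ reduce to each other in oracle-polynomial time. Given either oracle, one can, in oracle-polynomial time, write a rational point of $Q$ as a convex combination of at most $m+1$ vertices. One can likewise cut off a rational point outside $Q$ by a valid inequality of length polynomial in $m$ and $\varphi$.

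### 3.1. The Disjunctions

Fix a set $W$ of $q$ nodes. A *direction* is a pair $(v,+)$ or $(v,-)$ with $v\in W$. An *arm* in direction $(v,+)$ is a path starting at $v$, and an arm in direction $(v,-)$ is a path ending at $v$. Arms in different directions are regarded as distinct. Each direction has a *trivial* arm, consisting of $v$ alone.

The end of an arm $P$ away from $v$ is its *tip*. Let $\delta(P)$ denote the arcs leaving the tip in direction $(v,+)$, and the arcs entering it in direction $(v,-)$. Deleting the tip of a nontrivial arm gives its *parent*. The *initial parts* of an arm are the arm itself and its ancestors.

A *stock* for $W$ is a set $S$ of arms, possibly empty, that is closed under taking parents. An arm is *admissible* for $S$ if it is trivial or its parent is in $S$. An admissible arm is *closed* if it belongs to $S$, and *open* otherwise.

A *cell* $Z$ of $S$ is a choice of one admissible arm in each of the $2q$ directions, such that the union $B(Z)$ of their arcs is a linear forest accepted by the test. Let $O(Z)$ be the set of open arms of $Z$. Let $F(Z)$ be the polytope given by (2.1) and

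$$x_a=1\quad\forall\, a\in B(Z),\qquad x(\delta(P))=0\quad\forall\text{ closed arms $P$ of $Z$}.$$

Thus a closed arm says that the route ends at its tip, whereas an open arm leaves the continuation undecided. A stock $S$ has at most $(1+n|S|)^{2q}$ cells.

**Lemma (3.1).** *Let $S$ be a stock for $W$.*

*(a) For every feasible Hamiltonian path $H$, there is a cell $Z$ of $S$ with $\chi^H\in F(Z)$.*

*(b) If $Z$ is a cell of $S$ and $T$ is a stock for $W$ with $O(Z)\cap T=\emptyset$, then $F(Z)\subseteq F(Z')$ for some cell $Z'$ of $T$.*

*(c) For every family $\mathcal C$ of at most $K$ conflicts anchored at $W$, there is a stock $T(\mathcal C)$ of at most $2qnK$ arms such that $R'\cap F(Z)\subseteq D(R',\mathcal C)$ for all cells $Z$ of $T(\mathcal C)$ and all relaxations $R'$.*

**Proof.** (a) In each direction, choose the shortest arm along $H$ that is not in $S$. If there is none, choose the longest arm along $H$; it is closed, and $H$ ends at its tip. The chosen arcs lie in $H$, so the test accepts their union.

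(b) Consider an arm $P$ of $Z$. If $P\notin T$, replace it by its shortest initial part outside $T$, which is open for $T$. If $P\in T$, then $P\notin O(Z)$, so $P$ is closed for both $S$ and $T$, and we keep it. The resulting choice $Z'$ has $B(Z')\subseteq B(Z)$ and is therefore a cell of $T$. Its equations are among those of $Z$.

(c) Let $T(\mathcal C)$ consist of all arms whose arcs lie in a single member of $\mathcal C$. A linear forest contains at most $n$ arms in each direction, which gives the size bound.

Let $Z$ be a cell of $T(\mathcal C)$, let $x\in F(Z)$, and suppose that the support of $x$ contains some $C\in\mathcal C$. We claim that $C\subseteq B(Z)$. Fix a direction, let $P$ be the arm of $Z$, and let $P^C$ be the longest arm contained in $C$. Assume that $P^C$ is not an initial part of $P$. Let $P'$ be their longest common initial part, and let $a\in\delta(P')$ be the next arc of $P^C$. There are two cases:

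- If $P\ne P'$, then $P$ continues with an arc $b\in\delta(P')$ different from $a$. Since $x_b=1$, (2.1) gives $x_a=0$.
- If $P=P'$, then $P\in T(\mathcal C)$, so $P$ is closed and again $x_a=0$.

Both cases contradict $a\in C$. Hence $P^C\subseteq B(Z)$ in every direction. As $\mathcal C$ is anchored at $W$, the arms $P^C$ cover $C$, and the claim follows.

But $B(Z)$ is accepted, so it cannot contain a conflict. Thus no such $C$ exists. ∎

A *system* $\mathcal S$ consists of one stock $S_W$ for each set $W$ of $q$ nodes. We regard it as the set of pairs $(W,P)$ with $P\in S_W$, so that unions of systems are systems. Define $Q_0(\mathcal S):=R$ and

$$Q_j(\mathcal S):=\bigcap_{|W|=q}\ \operatorname{conv}\Big(\bigcup_{Z\text{ cell of }S_W}Q_{j-1}(\mathcal S)\cap F(Z)\Big). \tag{3.2}$$

The hypothesis of Lemma 3.1(b) holds whenever $T\subseteq S$. Parts (a) and (b) therefore give, by induction on $j$,

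$$P_{TW}\subseteq Q_j(\mathcal S)\subseteq Q_j(\mathcal T)\qquad\text{for all systems }\mathcal T\subseteq\mathcal S. \tag{3.3}$$

### 3.2. Small Systems

We first show that each inequality of a closure is implied by some small system. Put $s:=2qnK$, $L_0:=0$, and

$$L_j:=(m+1)\big(s+(1+ns)^{2q}(m+1)L_{j-1}\big).$$

For fixed $q$ and $j$, the number $L_j$ is polynomial in $n$ and $K$.

**Lemma (3.4).** *Every inequality valid for $R^j$ is valid for $Q_j(\mathcal T)$ for some system $\mathcal T$ with $|\mathcal T|\le L_j$.*

**Proof.** We use the following consequence of Helly's theorem. If finitely many linear inequalities imply another one on a convex set $F\subseteq\mathbb R^m$, then at most $m+1$ of them already do. To see this, apply Helly's theorem to their half-spaces and to the part of $F$ where the implied inequality fails.

For $j=0$, take $\mathcal T=\emptyset$. Let $j\ge1$. By (2.4), $R^j$ is described by finitely many inequalities, each valid for one of the polytopes $D(R^{j-1},\mathcal C)$. So the given inequality is implied by at most $m+1$ inequalities $\alpha^ix\le\beta_i$. Here the $i$th is valid for $D(R^{j-1},\mathcal C_i)$, with $\mathcal C_i$ anchored at $W_i$, say.

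Let $Z$ be a cell of $T(\mathcal C_i)$. By Lemma 3.1(c), $\alpha^ix\le\beta_i$ holds on $R^{j-1}\cap F(Z)$. It is therefore implied on $F(Z)$ by at most $m+1$ inequalities valid for $R^{j-1}$. For each of these, induction provides a system of size at most $L_{j-1}$.

Let $\mathcal T$ be the union of all these systems, over all $i$ and $Z$, together with the stocks $T(\mathcal C_i)$ placed at the sets $W_i$. Then $|\mathcal T|\le L_j$. By (3.3), $\alpha^ix\le\beta_i$ holds on $Q_{j-1}(\mathcal T)\cap F(Z)$ for every cell $Z$ of $T(\mathcal C_i)$. By Lemma 3.1(b), the same is true for every cell of the larger stock $T_{W_i}$. Hence all the inequalities $\alpha^ix\le\beta_i$ are valid for $Q_j(\mathcal T)$, and so is the given one. ∎

The algorithm does not know $\mathcal T$. The next lemma shows that a failed attempt at separation yields a short list of new arms, at least one of which belongs to $\mathcal T$. Put $M_0:=0$ and $M_j:=n^q(m+1)(2q+M_{j-1})$. These numbers do not depend on the current system.

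**Lemma (3.5).** *Fix $q$ and $j$, let $R$ be tractable, and let the test run in polynomial time. Given a system $\mathcal S$ and a rational point $x$, one can find in polynomial time either*

*(i) an inequality valid for $Q_j(\mathcal S)$ and violated by $x$, of length polynomial in the size of the instance alone, or*

*(ii) a set $\mathcal O$ of at most $M_j$ pairs $(W,P)$, with $P$ open for $S_W$, such that $x\in Q_j(\mathcal T)$ for every system $\mathcal T$ disjoint from $\mathcal O$.*

**Proof.** By (F1), each step of (3.2) multiplies the bound on the encoding length by a polynomial in $m$, whatever the number of cells. Suppose that $Q_{j-1}(\mathcal S)$ can be separated in polynomial time. By (F2), we can optimize over each set $Q_{j-1}(\mathcal S)\cap F(Z)$, and hence over each convex hull in (3.2). By (F2) again, we can separate over these hulls, and hence over $Q_j(\mathcal S)$. As $j$ is fixed, we obtain (i) in polynomial time whenever $x\notin Q_j(\mathcal S)$.

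For $x\in Q_j(\mathcal S)$, we construct $\mathcal O$ recursively, with $\mathcal O=\emptyset$ for $j=0$. For each $W$, write $x$ as a convex combination of at most $m+1$ vertices of the corresponding hull in (3.2). Each such vertex $y$ lies in $Q_{j-1}(\mathcal S)\cap F(Z)$ for some cell $Z$ of $S_W$, which we find by inspection. Put into $\mathcal O$ the at most $2q$ pairs $(W,P)$ with $P\in O(Z)$, and also the set obtained for $y$ at level $j-1$. Then $|\mathcal O|\le M_j$.

Let $\mathcal T$ be disjoint from $\mathcal O$. Each vertex $y$ used for $W$ lies in $Q_{j-1}(\mathcal T)$ by induction. By Lemma 3.1(b), it also lies in $F(Z')$ for a cell $Z'$ of $T_W$. The same convex combinations thus show that $x\in Q_j(\mathcal T)$. ∎

### 3.3. The Algorithms

**Theorem (3.6).** *Fix $q$ and $t$, let $R$ be a tractable relaxation, and let the test run in polynomial time. There is an algorithm that, given $K$ and a rational point $x$, either returns an inequality valid for $P_{TW}$ and violated by $x$, or correctly asserts that $x\in R^t$. Its running time is polynomial in $K$ and in the encoding lengths of the instance and of $x$. The length of the inequality is polynomial in the size of the instance alone.*

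**Proof.** Start with $\mathcal S=\emptyset$ and perform the following step $L_t+1$ times:

> Apply Lemma 3.5 to $\mathcal S$ and $x$ with $j=t$. In case (i), return the inequality and stop. In case (ii), replace $\mathcal S$ by $\mathcal S\cup\mathcal O$.

If no inequality has been returned, assert that $x\in R^t$.

Adding open arms to a stock gives a stock, so $\mathcal S$ remains a system. Its size never exceeds $(L_t+1)M_t$, which proves the time bound. Any inequality returned is valid for $P_{TW}$ by (3.3).

Suppose that $x\notin R^t$. By Lemma 3.4, there is a system $\mathcal T$ with $|\mathcal T|\le L_t$ and $x\notin Q_t(\mathcal T)$. Every set $\mathcal O$ produced by the algorithm must then meet $\mathcal T$. These sets are pairwise disjoint, because each is disjoint from the current system and is then added to it. Hence case (ii) occurs at most $L_t$ times, and an inequality is returned. ∎

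For $t=1$, there are $(m+1)s+1$ steps, and each adds at most $2q(m+1)$ arms to each stock. The running time is then $(nK)^{O(q)}$ times a polynomial that does not depend on $q$.

The points accepted by this algorithm need not form a convex set, so optimization requires a separate argument. We give a minimum over the empty set the value $+\infty$.

**Theorem (3.7).** *Under the assumptions of Theorem 3.6, given $K$ and an integer vector $c$, one can compute a list $\mathcal L$ of inequalities valid for $P_{TW}$ such that*

$$\min\{cx\mid x\text{ satisfies }\mathcal L\}\ \ge\ \min\{cx\mid x\in R^t\}.$$

*The running time is polynomial in $K$ and in the encoding lengths of the instance and of $c$.*

**Proof.** Denote the two sides by $z(\mathcal L)$ and $z^*$. Every list will include the bounds $0\le x\le1$.

For a rational $\gamma$, run the ellipsoid algorithm that finds a point in a polyhedron given by a separation oracle or declares it empty [12, Section 6.4]. Use a length bound that covers $cx\le\gamma$ and all cuts of Theorem 3.6. Answer a query $y$ with $cx\le\gamma$ if $cy>\gamma$, and otherwise by Theorem 3.6. Treat an output point as one more query. Stop as soon as some query is asserted to lie in $R^t$; this proves $z^*\le\gamma$.

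As long as this has not happened, all answers are correct for the polyhedron defined by the inequalities returned. So if it never happens, the run ends after polynomially many steps, and that polyhedron is empty. The cuts returned then form a list with $z(\mathcal L)>\gamma$.

Apply this first to $\gamma^+:=\|c\|_1$. If a list is obtained, then $z(\mathcal L)=+\infty$ and we are done. Otherwise, let $\gamma^-:=-\|c\|_1-1$ and let $\mathcal L$ consist of the bounds. Bisect, maintaining

$$z(\mathcal L)>\gamma^-\qquad\text{and}\qquad z^*\le\gamma^+.$$

The vertices of $D(R^{j-1},\mathcal C)$ are vertices of $R^{j-1}$. Hence, by (F1), the vertices of $R^t$ have polynomial length. There is thus a polynomially bounded $p$ such that $z^*$ and every finite $z(\mathcal L)$ have denominators at most $2^p$. After polynomially many bisections, $\gamma^+-\gamma^-<2^{-2p}$. Then $z^*-z(\mathcal L)<2^{-2p}$, which forces $z(\mathcal L)\ge z^*$. ∎

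The time windows entered these proofs only through $R$ and the test. Both theorems therefore hold for an arbitrary set of feasible Hamiltonian paths.

## 4. LIMITS OF THE APPROACH

### 4.1. Exact Separation

A cut returned by Theorem 3.6 may also cut off points of $R^t$. To see why this must be allowed, consider the following problem.

PROBLEM "CLOSURE":

INSTANCE: An ATSP-TW instance and a rational point $x\in R_S$.

QUESTION: Is $x\notin D(R_S,\{P\})$ for some path $P$ rejected by the deadline test?

**Theorem (4.1).** *Problem CLOSURE is strongly $\mathcal{NP}$-complete, even if all delays equal 1, only one time window is active, and $x$ is half-integral. For $R=R_S$, the deadline test, and any fixed $q,K,t\ge1$, both separation and optimization over $R^t$ are $\mathcal{NP}$-hard.*

**Proof.** Given $P$, the condition can be checked by (F2), so the problem is in $\mathcal{NP}$. We reduce from 3-SAT with distinct variables in each clause, using the classical clause gadget for directed Hamiltonian paths [13].

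For every variable $z$, add two variables $z',z''$ and the clauses $z\vee z'$, $z\vee z''$, and $z'\vee z''$. This does not affect satisfiability. Let $z_1,\dots,z_N$ be all the variables.

Create nodes $w_0,\dots,w_N$. For each clause with $p\in\{2,3\}$ literals, create nodes $a_1,\dots,a_p,b_1,\dots,b_p$ and the arcs

$$(a_i,b_i),\qquad (a_i,a_{i+1}),\qquad (b_{i+1},b_i),$$

with indices modulo $p$. The arc $(a_i,b_i)$ represents the $i$th literal of the clause. For each literal $\ell$ of $z_j$, add *connecting arcs* that join the arcs representing $\ell$ into a path from $w_{j-1}$ to $w_j$, called the *lane* of $\ell$. Every positive literal occurs in a clause, so the lanes are arc-disjoint.

Let $E$ be the set of all these arcs. Every node has two entering and two leaving arcs in $E$, except that none enters $w_0$ and none leaves $w_N$. Put $x^*:=\frac12\chi^E$.

A. *The point $x^*$ lies in $R_S$.* Only the subtour constraints need checking. They hold for $w_0\in X$ because no arc enters $w_0$. For $w_0\notin X$, we need two arcs of $E$ entering $X$. It suffices to find two arc-disjoint paths from $w_0$ to every other node.

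For $w_j$, use the lanes. Two literals of a clause belong to different variables, so their lanes lie on two arc-disjoint paths from $w_0$ to $w_N$ made of lanes. To reach $a_i$, stop such paths at $a_i$ and $a_{i-1}$, and append $(a_{i-1},a_i)$ to the second. To reach $b_i$, stop such paths at $b_i$ and $b_{i+1}$, and append $(b_{i+1},b_i)$ to the second. The appended arcs lie on no lane.

B. *The point $x^*$ is a vertex of $R_S$.* Let $x\in R_S$ have its support in $E$. Since $x(A)=n-1$, all degree constraints are tight, apart from those for entering $w_0$ and leaving $w_N$. If the connecting arc entering $a_i$ has value $\lambda$, we obtain in turn

$$x_{a_{i-1}a_i}=1-\lambda,\qquad x_{a_{i-1}b_{i-1}}=\lambda,\qquad x_{b_ib_{i-1}}=1-\lambda.$$

So the connecting arc leaving $b_i$ has value $\lambda$ as well. Thus all connecting arcs in the lane of $\ell$ have a common value $\lambda(\ell)$. We have $\lambda(z_j)+\lambda(\neg z_j)=1$, and these values determine $x$. The subtour constraint for the nodes of a clause reads

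$$\sum_{\ell\text{ in the clause}}\lambda(\ell)\ge1. \tag{4.2}$$

The point $x^*$ satisfies (4.2) with equality for the added clauses. These equations force $\lambda(z)=\lambda(z')=\lambda(z'')=\frac12$, so $x^*$ is the only point of a face of $R_S$.

C. *The set $E$ contains a Hamiltonian path if and only if the formula is satisfiable.* A Hamiltonian path gives 0/1 values $\lambda(\ell)$ that satisfy (4.2). Conversely, given a satisfying assignment, follow the lanes of the true literals. On entering a gadget at $a_i$, let $i'$ be the cyclically next index of a true literal, possibly $i'=i+p$. Traverse $a_i,\dots,a_{i'-1},b_{i'-1},\dots,b_i$ and continue along the lane. This visits every node exactly once.

Now set all delays to 1, and let the only active window be $[0,n-2]$ at $w_N$. The conflicts are exactly the Hamiltonian paths ending at $w_N$, and every Hamiltonian path in $E$ ends there.

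If the formula is satisfiable, the support of the vertex $x^*$ contains a conflict $P$. Then $x^*\notin D(R_S,\{P\})$, and hence $x^*\notin R^t$. Otherwise, the support contains no conflict, and $x^*$ survives every round of (2.4). This proves the claims about CLOSURE and separation. The claim about optimization follows from (F1) and (F2). ∎

### 4.2. The Number of Anchors

We next show that, for black-box tests, the exponent $O(q)$ obtained for one round is optimal up to a constant factor.

**Theorem (4.3).** *Let $N$ be a sufficiently large square, $n=3N+1$, and $1\le q\le N^{1/5}$. Suppose that the feasible Hamiltonian paths are those accepted by a test about which nothing else is known. Then every deterministic algorithm for the task of Theorem 3.6, with $R=R_S$ and $K=t=1$, calls the test at least $N^{q/2}$ times in the worst case.*

**Proof.** Take nodes $w_0$ and $a_j,b_j,w_j$ for $j=1,\dots,N$. For $J\subseteq\{1,\dots,N\}$, let $H(J)$ be the Hamiltonian path that uses $(w_{j-1},b_j,a_j,w_j)$ for $j\in J$ and $(w_{j-1},a_j,b_j,w_j)$ for $j\notin J$. Let

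$$x^*:=\frac1{q+1}\sum_{i=0}^q\chi^{H(J_i)},$$

where $J_0,\dots,J_q$ partition $\{1,\dots,N\}$, with empty classes allowed. The point $x^*$ does not depend on the partition.

For a linear forest $C$, put $I(C):=\{j\mid (a_j,b_j)\in C\}$. Consider three tests:

- Test 0 rejects $C$ if $|I(C)|\ge\sqrt N$.
- Test 1 depends on a partition $J_0,\dots,J_q$. It rejects $C$ if $|I(C)|\ge\sqrt N$ and $I(C)$ meets every class.
- Test 2 depends on a set $I_0$ of $q$ indices. It rejects $C$ if $|I(C)|\ge\sqrt N$ or $I(C)\supseteq I_0$.

Under Test 1, every $H(J_i)$ is feasible, so no valid inequality cuts off $x^*$. Under Test 2, the set $C_0:=\{(a_j,b_j)\mid j\in I_0\}$ is a conflict anchored at $q$ nodes. Since $x^*(C_0)=q^2/(q+1)>q-1$, a cut must be returned.

Run the algorithm on $x^*$ with Test 0, and fix one of its queries. Assign the indices to the classes independently and uniformly at random. For large $N$, Test 1 answers the query differently with probability at most

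$$(q+1)e^{-\sqrt N/(q+1)}\le N^{-q/2}.$$

For a uniformly random $I_0$, Test 2 answers differently with probability at most $\binom{\sqrt N}{q}/\binom Nq\le N^{-q/2}$.

If there are fewer than $N^{q/2}$ queries, then some Test 1 and some Test 2 agree with Test 0 on all of them. The algorithm gives the same output for both, a contradiction. ∎

## 5. EXTENSIONS

### 5.1. Makespan and Waiting Times

As noted in [2], objectives that depend on the schedule are awkward in the arc model. Our method handles them with one additional variable $\theta$.

Let $f(H)$ be an integer value attached to each feasible Hamiltonian path. A *bounding function* $g$ assigns an integer or $+\infty$ to each linear forest. It is nondecreasing under inclusion, and $g(H)\le f(H)$ for feasible $H$. A relaxation is now a rational polytope $R$ in the variables $(x,\theta)$ that satisfies (2.1) and contains all points $(\chi^H,f(H))$. For a family $\mathcal C$ of linear forests, replace (2.3) by

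$$D(R,\mathcal C):=\operatorname{conv}\{(x,\theta)\in R\mid \theta\ge g(C)\text{ for all }C\in\mathcal C\text{ contained in the support of }x\},$$

and define $R^t$ by (2.4), using anchored families of linear forests.

**Theorem (5.1).** *For fixed $q$ and $t$, tractable $R$, and polynomial-time computable $g$, Theorems 3.6 and 3.7 hold in the variables $(x,\theta)$, with the convex hull of the points $(\chi^H,f(H))$ in place of $P_{TW}$.*

**Proof.** Let the test reject $C$ when $g(C)=+\infty$, and add $\theta\ge g(B(Z))$ to the constraints of $F(Z)$. Parts (a) and (b) of Lemma 3.1 remain true because $g$ is nondecreasing and $g(H)\le f(H)$. The proof of (c) shows that every $C\in\mathcal C$ in the support of $x$ lies in $B(Z)$, so that $\theta\ge g(C)$.

The new $D(R,\mathcal C)$ is the convex hull of finitely many polytopes, each obtained from $R$ by setting variables to zero and bounding $\theta$. Hence (F1) gives polynomial length bounds as before. The rest of Section 3 uses only these bounds and Lemma 3.1, now in dimension $m+1$. ∎

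For example, take $f(H)=\vartheta(H)$. Let $g(C)$ be $+\infty$ if the deadline test rejects $C$, and otherwise the largest value $\vartheta(P)$ of a path $P$ in $C$, with $g(\emptyset)=0$. Then $g(H)=f(H)$ for feasible $H$. The makespan and the total waiting time of the earliest schedule differ from $\vartheta(H)$ by affine functions of $x$, because $1-x(\delta^-(v))$ and $1-x(\delta^+(v))$ indicate the first and the last node. Both objectives are therefore covered.

### 5.2. General 0/1 Programs

Let $R\subseteq[0,1]^m$ be any tractable polytope, and let $\mathcal X\subseteq R\cap\{0,1\}^m$ be given by a membership test. For a set $\mathcal C\subseteq\{0,1\}^m\setminus\mathcal X$, put

$$D(R,\mathcal C):=\operatorname{conv}\{x\in R\mid\text{for each }u\in\mathcal C\text{ there is an $i$ with }x_i=1-u_i\}.$$

Define $R^t$ by (2.4), using all such sets with $|\mathcal C|\le K$.

**Theorem (5.2).** *For fixed $t$ and a polynomial-time membership test, Theorems 3.6 and 3.7 hold for this closure, with $\operatorname{conv}\mathcal X$ in place of $P_{TW}$.*

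**Proof.** A system is now a single stock $S$, namely a prefix-closed set of 0/1 strings of length less than $m$. A cell is a string $Z\notin S$ that is empty or whose parent is in $S$; strings of length $m$ outside $\mathcal X$ are excluded. Let $F(Z)$ be the face of the cube whose first coordinates equal $Z$. Let $O(Z):=\{Z\}$ if $Z$ has length less than $m$, and $O(Z):=\emptyset$ otherwise.

Parts (a) and (b) of Lemma 3.1 follow by taking the shortest prefix outside the stock. For (c), let $T(\mathcal C)$ consist of the at most $mK$ proper prefixes of members of $\mathcal C$. A cell of $T(\mathcal C)$ is a prefix of no $u\in\mathcal C$, so for each $u$ it fixes some $x_i$ to $1-u_i$. A stock $S$ has at most $|S|+1$ cells. The remaining proofs of Section 3 apply with these counts. ∎

### 5.3. Choosing Time Buckets

Dash et al. [10] strengthen the arc model by dividing the windows into buckets, which they choose by an iterative LP-based procedure. Related refinement methods [6, 17, 19] come with finite convergence or with bounds in terms of the length of the time horizon. The counting argument of Theorem 3.6 gives a guarantee relative to the best choice of buckets.

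Let $U:=2+\max_v r_v+n\max_a\vartheta_a$. Lowering all deadlines to at most $U$ does not change $P_{TW}$, so we do this. A *grid* $\Gamma$ assigns to each node $v$ a set $\Gamma_v$ of integers in $[r_v,d_v]$ that contains $r_v$. Its size is $\sum_v|\Gamma_v|$. Let $\lfloor\tau\rfloor_v$ be the largest element of $\Gamma_v$ not exceeding $\tau$.

A walk $(v_1,\dots,v_n)$, in which nodes may repeat, is $\Gamma$-*feasible* if the times

$$\tau_1:=r_{v_1},\qquad \tau_{i+1}:=\max\{r_{v_{i+1}},\ \lfloor\tau_i\rfloor_{v_i}+\vartheta_{v_iv_{i+1}}\}$$

satisfy $\tau_i\le d_{v_i}$ for all $i$. Let $Y(\Gamma)$ be the convex hull of the arc-count vectors of these walks, and let

$$z(\Gamma):=\min\{cx\mid x\in R\cap Y(\Gamma)\}.$$

This is a time bucket relaxation in which walks are required to have $n$ nodes. Since times are only rounded down, $P_{TW}\subseteq Y(\Gamma)$, and enlarging the grid cannot decrease $z(\Gamma)$.

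**Theorem (5.3).** *Let $R$ be a tractable relaxation and $K\ge n$. In time polynomial in $K$ and in the size of the instance, one can compute a grid $\Gamma$ of size $O(n^3K\log U)$ such that $z(\Gamma)\ge z(\Gamma^*)$ for every grid $\Gamma^*$ of size at most $K$.*

**Proof.** Repeatedly halving the set of integers in $[r_v,d_v]$ defines a binary tree of intervals of depth at most $h:=\lceil\log_2(U+1)\rceil$. We maintain a partition of each window into intervals of its tree, starting with the whole window. The left ends of these intervals form $\Gamma$.

Perform the following step $Kh+1$ times. Compute $z(\Gamma)$, and stop if it is $+\infty$. Otherwise, write an optimal $x$ as a convex combination of at most $m+1$ $\Gamma$-feasible walks. For each of these walks and each $i$, mark the current interval of $v_i$ that contains $\tau_i$. Then halve all marked intervals that are not singletons.

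The polytope $Y(\Gamma)$ is the image of the unit flows in an acyclic network whose nodes are the triples (position, node, grid point). Each step therefore takes polynomial time, by (F2), flow decomposition, and Carathéodory's theorem. A step adds at most $n(m+1)$ grid points, which gives the size bound.

Fix $\Gamma^*$. Call an interval in the tree of $v$ *critical* if it contains a point of $\Gamma^*_v$ other than its own left end. There are at most $Kh$ critical intervals, and each is marked in at most one step. Unless the algorithm stops early, some step therefore marks no critical interval.

Consider a walk used in that step, and let stars refer to $\Gamma^*$. The interval containing $\tau_i$ is not critical, so $\lfloor\tau_i\rfloor^*_{v_i}\le\lfloor\tau_i\rfloor_{v_i}$. By induction, $\tau_i^*\le\tau_i$ for all $i$, and the walk is $\Gamma^*$-feasible. Hence the optimal point of that step lies in $R\cap Y(\Gamma^*)$, and $z(\Gamma)\ge z(\Gamma^*)$ from then on. ∎

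## 6. CONCLUSIONS

Given a tractable relaxation and a polynomial-time test, the bound of all disjunctive strengthenings of the infeasible path constraints can be matched or exceeded in polynomial time. This remains so for a fixed number of rounds, and for polynomially many conflicts anchored at a fixed number of nodes. It holds although optimizing exactly over the closure is $\mathcal{NP}$-hard.

The result has two limitations. First, the algorithms rely on the ellipsoid method and have large exponents, and we make no claim about their practical performance. Second, the theorems do not cover inequalities whose validity rests on exponentially many conflicts. These include, in general, the classes of [2] that involve all permutations of a large node set or many V-liftings. Whether the structure of time windows allows these classes to be included, and whether the closure for the deadline test is implied by a single valid formulation of polynomial size, are left open.
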